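\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathsf{K}}
\newcommand{\kms}{\mathsf{Km}(S)}
\newcommand{\kmsl}{\mathsf{Km}(S)\mathsf{L}}
\newcommand{\lit}{\mathrm{Lit}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\conv}[1]{\overline{#1}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\sar}{\Rightarrow}

\title{Lyndon Interpolation for Context-Free Grammar Logics\\ with Converse by Reduction to $\K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Lyon's theorem that every context-free grammar logic with converse has the effective Lyndon interpolation property (where $\top$ and $\bot$ count as literal-free). Each side of an implication receives its own copy of the propositional variables and its own instances of the axioms. The resulting implication is valid in the basic modal logic $\K$, and its interpolant in $\K$ is already a Lyndon interpolant of the original one. The proof needs no sequent calculus for grammar logics, no generalized interpolants, and no amalgamation of models. We also recover the theorem as stated for Lyon's labelled calculus. There, a derivation of size $n$, counting the witnesses of its side conditions, yields an interpolant of length $2^{O(n^2)}$.
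\end{abstract}

\section{Introduction}

In 1957, Craig showed that a valid first-order implication always passes through a formula in the common vocabulary of its two sides~\cite{Cra57}, and two years later Lyndon showed that polarities can be respected as well~\cite{Lyn59}. For a modal logic with formulae in negation normal form, the \emph{Lyndon interpolation property} asks that for each theorem $\phi\to\psi$ there be theorems $\phi\to\chi$ and $\chi\to\psi$ such that every literal of $\chi$ occurs in both $\phi$ and $\psi$. The property is \emph{effective} if $\chi$ can be computed from a proof of $\phi\to\psi$.

Grammar logics~\cite{FP88} are multi-modal logics with one axiom for each production rule of a grammar. Context-free grammar logics with converse~\cite{DN05} range from the tense versions of $\K$, $\mathsf{S4}$, and $\mathsf{S5}$ to undecidable logics~\cite{BGM98}. Extending a result of Gor\'e and Nguyen on Craig interpolation for regular grammar logics~\cite{GN05}, Lyon proved that all of them have the effective Lyndon interpolation property~\cite[Sect.~6.2]{Lyo21}. This is the theorem we prove again.

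Results of this kind are usually reached in one of two ways. The first extends Maehara's method~\cite{Mae60} to a cut-free nested or labelled calculus, at the price that interpolants cease to be formulae. Fitting and Kuznets use Boolean combinations of labelled formulae, which must be brought into normal form whenever a label is discharged~\cite{FK15}, and Kuznets covers the uni-modal Horn logics in this manner~\cite{Kuz16}. Lyon's proof uses sets of sequents, negated by an orthogonality operation~\cite{LTGC20}, as does its recent extension~\cite{Lyo26}. The second way builds a bisimulation between canonical or saturated models and amalgamates them in a product. It is due to Marx~\cite{Mar95}, has been developed for Lyndon interpolation by Dvorkin~\cite{Dvo26a,Dvo26b}, and does not itself construct an interpolant.

Our proof is closest to a third idea, due to Kracht~\cite{Kra01}: if a logic reduces to $\K$ by adding axiom instances, and each instance concerns only one side of the implication, then the logic inherits Craig interpolation from $\K$. (Kracht also proved Craig interpolation for poly-modal Sahlqvist Horn logics, crediting the case of grammar logics to Demri and Gor\'e~\cite{Kra}.) The obstacle to Lyndon interpolation is that an axiom instance contains its variables in both polarities. We remove the obstacle by writing the instances in variables \emph{private} to each side, tied to the original literals by one-way implications. The converse and path axioms are then handled by a single induction on formulae, in one model whose worlds and valuation stay fixed, and the interpolant comes unchanged from the textbook algorithm for $\K$.

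The individual devices are known. One-way renaming comes from clause form translations~\cite{PG86}, and fresh variables are used in reductions to $\K$ for theorem proving~\cite{PNHD22}. Dvorkin uses two copies of the variables, joined by boxed implications, to derive amalgamation from Lyndon interpolation~\cite[Thm.~2.4]{Dvo26b}. What we contribute is their combination with Kracht's idea into a proof of Lyon's theorem.

\paragraph{Outline.} Sect.~\ref{sec:prelim} introduces the logics and proves two standard lemmata. Sect.~\ref{sec:main} proves the theorem. Sect.~\ref{sec:lab}, on which that proof does not depend, obtains the formulation for the labelled calculus together with the size bound. Sect.~\ref{sec:concl} concludes. No result of~\cite{Lyo21} is assumed.

\section{Logical Preliminaries}\label{sec:prelim}

We fix a countable alphabet $\Sigma$ in which each character $x$ has a \emph{converse} $\conv{x}\neq x$, with $\conv{\conv{x}}=x$. The converse of a string $s=x_1\cdots x_k$ is $\conv{s}:=\conv{x}_k\cdots\conv{x}_1$.

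\begin{definition}[Language]
With $p$ a propositional variable and $x\in\Sigma$, formulae are given by
\[
\alpha ::= p \mid \neg p \mid \top \mid \bot \mid \alpha\lor\alpha \mid \alpha\land\alpha \mid \dia{x}\alpha \mid [x]\alpha .
\]
The negation $\neg\alpha$ is defined by duality, and $\alpha\to\beta:=\neg\alpha\lor\beta$. For $s=x_1\cdots x_k$ with $k\geq 0$, we let $[s]\alpha:=[x_1]\cdots[x_k]\alpha$, and similarly for $\dia{s}\alpha$. The formulae $p$ and $\neg p$ are \emph{literals}, and $\lit(\alpha)$ is the set of literals of $\alpha$; in particular, $\lit(\neg p)=\{\neg p\}$. For a set $\Gamma$, we let $\lit(\Gamma):=\bigcup_{\alpha\in\Gamma}\lit(\alpha)$ and $\neg\Gamma:=\{\neg\alpha\mid\alpha\in\Gamma\}$. The \emph{length} of a formula counts its occurrences of literals, constants, connectives, and modalities.
\end{definition}

(NB. The constants are abbreviations in~\cite{Lyo21}, but they must be regarded as literal-free, since otherwise $(p\land\neg p)\to q$ has no interpolant. We make them primitive, as is done in~\cite{Lyo26}.)

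\begin{definition}[The Logics $\K$ and $\kms$]
A \emph{CFCST system} (context-free, closed, semi-Thue system) is a possibly infinite set $S$ of production rules $x\longrightarrow s$, with $x\in\Sigma$ and $s\in\Sigma^*$, that contains $\conv{x}\longrightarrow\conv{s}$ whenever it contains $x\longrightarrow s$. We write $L_S(x)$ for the set of strings derivable from $x$ in zero or more steps.

The logic $\K$ is axiomatized by all instances of propositional tautologies and of $[x](\alpha\to\beta)\to([x]\alpha\to[x]\beta)$, with modus ponens and necessitation for each $[x]$. The logic $\kms$ adds the axioms $\alpha\to[x]\dia{\conv{x}}\alpha$ for $x\in\Sigma$, and $\dia{s}\alpha\to\dia{x}\alpha$ for $x\longrightarrow s$ in $S$.
\end{definition}

\begin{definition}[Model, $S$-model]
A \emph{model} $M=(W,(R_x)_{x\in\Sigma},V)$ is a Kripke model with arbitrary relations $R_x$, and $M,u\Vdash\alpha$ is defined as usual. We let $R_s$ be the composite of the relations along $s$ (the identity if $s$ is empty). An \emph{$S$-model} is a model in which $R_{\conv{x}}$ is the converse of $R_x$ for all $x$, and $R_s\subseteq R_x$ for all $x\longrightarrow s$ in $S$. A set of formulae is \emph{satisfiable} if it holds at a world of some model. A formula is \emph{$S$-valid} if it holds at all worlds of all $S$-models.
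\end{definition}

Thus, in $\K$ and in an arbitrary model, $x$ and $\conv{x}$ are unrelated. Inspection of the axioms and rules shows that all theorems of $\kms$ are $S$-valid. We will also use \emph{compactness}: a set of formulae is satisfiable if all of its finite subsets are. This is first-order compactness applied to the standard translation~\cite[Sect.~2.4]{BRV01}.

Our first lemma is Maehara's method for $\K$ (cf.~\cite{Fit83} and \cite[Cor.~4.6]{BCI25}). We include the proof to keep the paper self-contained.

\begin{lemma}[Interpolation in $\K$]\label{lem:K}
There is an algorithm that decides, for finite sets of formulae $\Gamma$ and $\Delta$ of total length $N$, whether $\Gamma\cup\Delta$ is satisfiable. If it is not, the algorithm returns a formula $\chi$ of length less than $2^N$ with $\lit(\chi)\subseteq\lit(\Gamma)\cap\lit(\neg\Delta)$, along with $\K$-proofs of $\bigwedge\Gamma\to\chi$ and $\bigwedge\Delta\to\neg\chi$.
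\end{lemma}

\begin{proof}
By recursion on $N$. Each case below has a mirror image, obtained by exchanging $\Gamma$ and $\Delta$ and negating $\chi$.

If $\Gamma$ contains $\bot$ or two complementary literals, return $\bot$. If $\ell\in\Gamma$ and $\neg\ell\in\Delta$ for a literal $\ell$, return $\ell$. If $\Gamma$ contains $\top$ or $\alpha\land\beta$, delete it or replace it by $\alpha,\beta$, respectively, and recurse. If $\Gamma$ contains $\alpha\lor\beta$, recurse once with $\alpha$ and once with $\beta$ in its place. If the calls return $\chi_1$ and $\chi_2$, return $\chi_1\lor\chi_2$; otherwise $\Gamma\cup\Delta$ is satisfiable.

If none of these cases applies to either set, let $\Gamma_x:=\{\beta\mid[x]\beta\in\Gamma\}$, and define $\Delta_x$ likewise. For each $\dia{x}\alpha\in\Gamma$, recurse on $\Gamma_x\cup\{\alpha\}$ and $\Delta_x$, and if $\chi$ is returned, return $\dia{x}\chi$. Here $\K$ proves $\bigwedge\Gamma\to\dia{x}\chi$ and $\bigwedge\Delta\to[x]\neg\chi$. If instead the calls for all diamonds in $\Gamma$ and $\Delta$ report satisfiability, take disjoint models for them, and add a new world that satisfies the literals in $\Gamma\cup\Delta$ and has an $x$-edge to the world chosen for each $\dia{x}\alpha$. This world satisfies $\Gamma\cup\Delta$.

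In every case the two implications follow by derived rules of $\K$, and the bounds on literals and length are preserved.
\end{proof}

Our second lemma is the usual closure of a model under a grammar (cf.~\cite{DN05,TIG12}).

\begin{definition}[Walk, Closure]
A \emph{walk labelled $x_1\cdots x_k$} in a model $M$ is a sequence of worlds $u_0,\ldots,u_k$ such that, for $1\leq j\leq k$, either $u_{j-1}R_{x_j}u_j$ or $u_jR_{\conv{x}_j}u_{j-1}$. The \emph{closure} $M^S$ has the worlds and valuation of $M$, with $uR^S_xv$ iff there is a walk from $u$ to $v$ labelled by a string in $L_S(x)$.
\end{definition}

\begin{lemma}\label{lem:closure}
For every model $M$, the closure $M^S$ is an $S$-model, and $R_x\subseteq R^S_x$ for all $x$.
\end{lemma}

\begin{proof}
Reversing a walk labelled $s\in L_S(x)$ gives a walk labelled $\conv{s}\in L_S(\conv{x})$. If $x\longrightarrow x_1\cdots x_k$ is in $S$, then consecutive walks with labels in $L_S(x_1),\ldots,L_S(x_k)$ concatenate to a walk with label in $L_S(x)$. Last, $x\in L_S(x)$.
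\end{proof}

\section{Lyndon Interpolation via Reduction to $\K$}\label{sec:main}

For each variable $p$, we introduce two new \emph{marked} variables $p^1$ and $p^2$. For an unmarked formula $\alpha$, we let $\alpha^i$ be the result of replacing each $p$ by $p^i$. An example shows how the marks will be used.

\begin{example}
The implication $\dia{a}[\conv{a}]p\to[b]\dia{\conv{b}}p$ follows in $\K$ from two converse axioms, but adding these puts $\neg p$ on both sides. We instead represent the antecedent and the negated consequent by
\begin{align*}
\Gamma&:=\{\dia{a}[\conv{a}]p^1,\quad \dia{a}[\conv{a}]p^1\to p^1,\quad p^1\to p\},\\
\Delta&:=\{\dia{b}[\conv{b}]\neg p^2,\quad \dia{b}[\conv{b}]\neg p^2\to\neg p^2,\quad \neg p^2\to\neg p\}.
\end{align*}
Then $\Gamma\cup\Delta$ is unsatisfiable and $\lit(\Gamma)\cap\lit(\neg\Delta)=\{p\}$, so Lem.~\ref{lem:K} returns an interpolant of the right polarity.
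\end{example}

For the remainder of the paper, we fix a CFCST system $S$ and unmarked formulae $\phi$ and $\psi$, and we let $\phi_1:=\phi$ and $\phi_2:=\neg\psi$.

\begin{definition}[The Sets $T_1$ and $T_2$]
For $i\in\{1,2\}$, the set $T_i$ consists of all formulae $[t]\theta$, where $t\in\Sigma^*$ and $\theta$ has one of the following forms, with $\alpha$ unmarked and $x\in\Sigma$:
\begin{align*}
&\ell^i\to\ell && \text{for }\ell\in\lit(\phi_i), \tag{L}\\
&\dia{\conv{x}}[x]\alpha^i\to\alpha^i, \tag{C}\\
&[x]\alpha^i\to[s]\alpha^i && \text{for }s\in L_S(x). \tag{P}
\end{align*}
\end{definition}

The next lemma shows that these formulae suffice, although none of them mixes the two marks.

\begin{lemma}[Reduction]\label{lem:red}
If $\phi\to\psi$ is $S$-valid, then $\{\phi_1^1,\phi_2^2\}\cup T_1\cup T_2$ is unsatisfiable.
\end{lemma}

\begin{proof}
Suppose that the set holds at a world $w$ of a model $M$. Deleting the worlds not reachable from $w$ along any $R_t$ does not affect truth at the others, so we may assume that the formulae (L), (C), and (P) hold at every world of $M$. We show, by induction on formulae $\alpha$ with $\lit(\alpha)\subseteq\lit(\phi_i)$, that for every world $u$,
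\[
M,u\Vdash\alpha^i \quad\text{implies}\quad M^S,u\Vdash\alpha .
\]
It follows that $M^S,w\Vdash\phi\land\neg\psi$, so $\phi\to\psi$ is not $S$-valid by Lem.~\ref{lem:closure}.

\textit{Base case.} For literals the claim follows from (L), and for constants it is trivial.

\textit{Inductive step.} The cases of $\land$ and $\lor$ are immediate, as is that of $\dia{x}$, since $R_x\subseteq R^S_x$. Let $M,u\Vdash[x]\alpha^i$ and $uR^S_xv$. Take a walk $u=u_0,\ldots,u_k=v$ labelled $s=x_1\cdots x_k\in L_S(x)$, and let $\beta_j:=[x_{j+1}\cdots x_k]\alpha^i$. We check that each $\beta_j$ holds at $u_j$ in $M$. For $\beta_0=[s]\alpha^i$, this follows from (P). Suppose that $\beta_{j-1}=[x_j]\beta_j$ holds at $u_{j-1}$. If $u_{j-1}R_{x_j}u_j$, then $\beta_j$ holds at $u_j$. If $u_jR_{\conv{x}_j}u_{j-1}$, then $\dia{\conv{x}_j}[x_j]\beta_j$ holds at $u_j$, and so does $\beta_j$ by (C). Hence $M,v\Vdash\alpha^i$, and the inductive hypothesis gives $M^S,v\Vdash\alpha$.
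\end{proof}

\begin{lemma}[Extraction]\label{lem:ext}
Let $F_1\subseteq T_1$ and $F_2\subseteq T_2$ be finite, and let $\Gamma:=\{\phi_1^1\}\cup F_1$ and $\Delta:=\{\phi_2^2\}\cup F_2$. If $\Gamma\cup\Delta$ is unsatisfiable, then the formula $\chi$ returned by Lem.~\ref{lem:K} satisfies $\lit(\chi)\subseteq\lit(\phi)\cap\lit(\psi)$, $\vdash_{\kms}\phi\to\chi$, and $\vdash_{\kms}\chi\to\psi$.
\end{lemma}

\begin{proof}
Each literal of $\Gamma$ is marked $1$ or lies in $\lit(\phi)$, and each literal of $\neg\Delta$ is marked $2$ or lies in $\lit(\psi)$. Hence $\lit(\chi)\subseteq\lit(\phi)\cap\lit(\psi)$.

Now erase all marks in the $\K$-proofs of $\bigwedge\Gamma\to\chi$ and $\bigwedge\Delta\to\neg\chi$. This is a substitution, so it preserves proofs. It fixes $\chi$, and it turns $\phi_1^1$ and $\phi_2^2$ into $\phi$ and $\neg\psi$. It also turns each member of $T_i$ into a theorem of $\kms$: (L) becomes a tautology, (C) becomes the contrapositive of a converse axiom, (P) follows from one contraposed path axiom for each step in a derivation of $s$ from $x$, and the prefix $[t]$ is added by necessitation. We thereby obtain $\kms$-proofs of $\phi\to\chi$ and $\neg\psi\to\neg\chi$.
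\end{proof}

The effective Lyndon interpolation property now follows.

\begin{theorem}\label{thm:main}
Let $S$ be a CFCST system. If $\vdash_{\kms}\phi\to\psi$, then there is a formula $\chi$ with $\lit(\chi)\subseteq\lit(\phi)\cap\lit(\psi)$, $\vdash_{\kms}\phi\to\chi$, and $\vdash_{\kms}\chi\to\psi$. The formula $\chi$ and proofs of both implications can be computed from a proof of $\phi\to\psi$.
\end{theorem}

\begin{proof}
The formula $\phi\to\psi$ is $S$-valid. By Lem.~\ref{lem:red} and compactness, there are finite sets $F_1$ and $F_2$ to which Lem.~\ref{lem:ext} applies.

For the computation, replace $S$ by the finitely many production rules used in the given proof and their converses. Then $T_1$ and $T_2$ can be effectively enumerated. For $n=0,1,2,\ldots$, run the algorithm of Lem.~\ref{lem:K} with $F_i$ the first $n$ members of $T_i$. For some $n$ it returns a formula, and Lem.~\ref{lem:ext} supplies the two proofs.
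\end{proof}

\section{Relationship to the Labelled Formalism}\label{sec:lab}

In~\cite{Lyo21} the theorem is first stated for a labelled calculus $\kmsl$. We now derive that formulation. We also show that, given a labelled derivation, the sets $F_1$ and $F_2$ can be read off directly, with neither compactness nor enumeration.

\begin{definition}[The Calculus $\kmsl$~\cite{Lyo21}]
A \emph{sequent} $\rel\sar\Gamma$ consists of finite multisets $\rel$ of relational atoms $R_xuv$ and $\Gamma$ of labelled formulae $u:\alpha$. It is \emph{initial} if $\Gamma$ contains some $u:\top$ or some pair $u:p,\ u:\neg p$. The rules are
\begin{gather*}
\frac{\rel\sar u:\alpha,\ u:\beta,\ \Gamma}{\rel\sar u:\alpha\lor\beta,\ \Gamma}\;(\lor)
\qquad
\frac{\rel\sar u:\alpha,\ \Gamma\qquad \rel\sar u:\beta,\ \Gamma}{\rel\sar u:\alpha\land\beta,\ \Gamma}\;(\land)
\\[1ex]
\frac{\rel,R_xuv\sar v:\alpha,\ \Gamma}{\rel\sar u:[x]\alpha,\ \Gamma}\;([x])
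\qquad
\frac{\rel\sar u:\dia{x}\alpha,\ v:\alpha,\ \Gamma}{\rel\sar u:\dia{x}\alpha,\ \Gamma}\;(Pr)
\end{gather*}
In $([x])$, the label $v$ must not occur in the conclusion. In $(Pr)$, the atoms $\rel$, read as relations on labels, must contain a walk from $u$ to $v$ labelled by some $s\in L_S(x)$.
\end{definition}

When a derivation $\Pi$ is the input of an algorithm, we take each $(Pr)$ inference to come with the witness of its side condition, that is, the walk and a derivation of $s$ from $x$. The \emph{size} $|\Pi|$ is the number of symbols in $\Pi$, witnesses included.

The following lemma is known~\cite{TIG12,Lyo21}, and we give the standard saturation argument.

\begin{lemma}\label{lem:compl}
$\vdash_{\kmsl}{}\sar w:\theta$ iff $\theta$ is $S$-valid.
\end{lemma}

\begin{proof}
Call a sequent valid if every map from labels into an $S$-model that respects its atoms makes one of its formulae true. Initial sequents are valid and the rules preserve validity. For $(Pr)$, this is because in an $S$-model a walk from $u$ to $v$ labelled $s\in L_S(x)$ gives $(u,v)\in R_s\subseteq R_x$.

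Conversely, suppose that $\sar w:\theta$ is underivable. Apply rules bottom-up, always passing to an underivable premise, so that each disjunction, conjunction, and box is eventually decomposed, and $(Pr)$ is eventually applied to each pair $u:\dia{x}\alpha$ and $v$ for which it becomes applicable. This is possible since each sequent offers finitely many such tasks, and a task remains available until it is performed. Let $M$ have the labels of the resulting branch as worlds and its atoms as relations, with $p$ true at $u$ iff $u:\neg p$ occurs on the branch. By induction on $\alpha$, if $u:\alpha$ occurs on the branch, then $M^S,u\not\Vdash\alpha$. For literals and constants, note that they persist and no sequent is initial. For $\lor$, $\land$, and $[x]$, use their decomposition and $R_x\subseteq R_x^S$. For $\dia{x}$, note that any walk in $M$ is present from some sequent onward. By Lem.~\ref{lem:closure}, $\theta$ is not $S$-valid.
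\end{proof}

\begin{lemma}\label{lem:read}
From a derivation $\Pi$ of $\sar w:\phi\to\psi$, one can read off sets $F_1\subseteq T_1$ and $F_2\subseteq T_2$ of total length $O(|\Pi|^2)$ such that $\{\phi_1^1,\phi_2^2\}\cup F_1\cup F_2$ is unsatisfiable.
\end{lemma}

\begin{proof}
The last inference of $\Pi$ is $(\lor)$, with premise $\sar w:\neg\phi_1,\ w:\neg\phi_2$. From there upward, each labelled formula descends from one $w:\neg\phi_i$; we call $i$ its \emph{side}, and write it as $u:\neg\alpha$, where $\lit(\alpha)\subseteq\lit(\phi_i)$. The atoms of each sequent form a tree on its labels with root $w$, because only $([x])$ adds an atom or a label. Let $t_u$ be the string on the path from $w$ to $u$ in the sequent at hand. We put the following formulae into $F_i$.
\begin{itemize}
\item For each member $u:\neg\ell$ on side $i$ of the complementary pair in an initial sequent, the formula $[t_u](\ell^i\to\ell)$.
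\item For each $(Pr)$ inference with principal formula $u_0:\neg[x]\alpha$ on side $i$ and walk $u_0,\ldots,u_k$ labelled $s=x_1\cdots x_k$, the formulae
\[
[t_{u_0}]([x]\alpha^i\to[s]\alpha^i)
\quad\text{and}\quad
[t_{u_j}](\dia{\conv{x}_j}[x_j]\beta_j\to\beta_j)\quad(1\leq j\leq k),
\]
where $\beta_j:=[x_{j+1}\cdots x_k]\alpha^i$.
\end{itemize}
These are $O(|\Pi|)$ formulae, each of length $O(|\Pi|)$.

Suppose that they hold, together with $\phi_1^1$ and $\phi_2^2$, at a world $w_0$ of a model $M$. Say that a map $f$ from labels to worlds \emph{refutes} a sequent if $f(w)=w_0$, $f$ respects the atoms, and $M,f(u)\Vdash\alpha^i$ for each $u:\neg\alpha$ on side $i$, for $i=1,2$. For such an $f$, if $[t_u]\theta\in F_1\cup F_2$, then $\theta$ holds at $f(u)$.

The sequent $\sar w:\neg\phi_1,\ w:\neg\phi_2$ is refuted. Above it, if the conclusion of an inference is refuted, then so is a premise. For $(\lor)$ and $(\land)$ we keep $f$, and for $([x])$ we send the new label to a witness of the true diamond. For $(Pr)$, $f$ maps the walk to a walk in $M$, and the formulae selected above are exactly those used in the proof of Lem.~\ref{lem:red} to carry $\alpha^i$ to its end. Hence some initial sequent is refuted. This is impossible: $u:\top$ would make $\bot$ true at $f(u)$, and a complementary pair would, by the selected formulae (L), make both $p$ and $\neg p$ true there.
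\end{proof}

\begin{theorem}\label{thm:lab}
Let $S$ be a CFCST system and $\Pi$ a derivation of $\sar w:\phi\to\psi$ in $\kmsl$. From $\Pi$ one can compute a formula $\chi$ of length $2^{O(|\Pi|^2)}$ with $\lit(\chi)\subseteq\lit(\phi)\cap\lit(\psi)$, along with $\kmsl$-derivations of $\sar w:\phi\to\chi$ and $\sar w:\chi\to\psi$.
\end{theorem}

\begin{proof}
Replace $S$ by the finitely many production rules used in $\Pi$ and their converses. Lem.~\ref{lem:read} and~\ref{lem:ext} give $\chi$, with $\kms$-proofs of both implications, and Lem.~\ref{lem:K} bounds its length. The implications are therefore $S$-valid, so they have $\kmsl$-derivations by Lem.~\ref{lem:compl}. As $S$ is now finite, these can be found by enumerating derivations.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Once the two sides of an implication are given separate variables, Lyndon interpolation for $\kms$ reduces to Lyndon interpolation for $\K$, with the grammar affecting only the choice of finitely many side formulae. Given a labelled derivation, the interpolant and its axiomatic proofs are constructed directly, whereas the two labelled derivations in Thm.~\ref{thm:lab} are found by a terminating search.

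Like the theorem of~\cite{Lyo21}, our results restrict the literals of an interpolant and not its modalities. Lyon has recently shown that, when no production rule relates distinct pairs of converse characters, the interpolant can be confined to the modal indices common to both sides~\cite{Lyo26}. It would be interesting to know whether a reduction to $\K$ yields this stronger property too.

\end{document}
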